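# On the Network Size That Stops the Divergence of Model Capacity in Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Chakraborty and Raghavan measure a continual learner by its effective model capacity (CLEMC), an accumulated optimal forgetting cost. They argue that it diverges under constant task drift, whatever the architecture. We determine how far this conclusion extends for tanh, sigmoid and SiLU networks. Let every task consist of $N$ labelled examples whose inputs move through $\mathbb R^d$, $d\ge3$, from generic positions at generic constant velocities. For every fixed number $L$ of hidden layers, the least number of neurons that avoids divergence is $2^{\Theta((N/d)^{1/L})}$. This holds for every non-constant labelling and every drift speed, even with arbitrarily large weights and skip connections. Polynomial size becomes sufficient at depth $(1+o(1))\log N/\log\log N$. If the labels also drift generically and $N>d$, no size or depth avoids divergence.

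## 1 Introduction

A person still recognizes an object after it has moved. A neural network trained on slowly moving data must do the same while remaining correct at every earlier position. This is one of the simplest problems in continual learning (CL), since the change between tasks is small and always the same.

Chakraborty and Raghavan [1] introduced CLEMC to study such problems. They conclude that constant change makes it diverge for any architecture, and later work [2] takes this conclusion as its starting point. Their divergence theorems assume positive lower bounds on the gradients of the loss at the optimal weights. For the squared loss, those gradients vanish at an exact fit. The assumptions therefore presuppose that the network has already failed to fit the tasks, and leave open when it must fail.

In this work, we answer that question with two matching results. First, a network with $S$ neurons and $L$ hidden layers must diverge as soon as

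$$N\ \ge\ 2(d+1)\,(3+\log S)^L$$

generic examples are in motion (Theorems 1 and 2). No assumption on gradients or on the optimizer is needed. Second, for fixed $d\ge3$ and $L$, a network of that size can hold

$$N=(1-o(1))\left\lfloor \tfrac{d-1}{2}\right\rfloor(\log S)^L$$

moving examples at zero cost forever (Theorem 3). All logarithms are to base two.

Thus $S$ neurons can memorize at least $S$ stationary examples, but at fixed depth they can follow only polylogarithmically many moving ones. Each further layer multiplies that number by about $\log S$.

## 2 Related Works

Theoretical work on CL has bounded forgetting in linear models [3], shown that optimal CL is computationally hard [4], and derived loss floors for conflicting tasks [5]. Hahn and Raghavan [2] respond to the divergence in [1] by adapting the number of neurons during training. In our main setting the tasks never conflict, and the learner has full replay and unlimited computation. The obstruction lies in the architecture alone.

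For stationary data, $N$ neurons in one hidden layer interpolate any $N$ distinct points [6, Theorem 5.1], and $\Theta(\sqrt N)$ neurons are optimal for generic data in deeper smooth networks [7]. Interpolation on lines has been studied for ridge functions with fixed directions [8]. Recent depth lower bounds include an exponential hierarchy [9] and a bound for exact computation based on rational independence [10]. Both concern ReLU networks. Our trade-off has the same form as the one for parity in bounded-depth circuits [11]. We know of no earlier tight trade-off for interpolation on lines at every depth.

Several ingredients have precedents. Linear independence of tanh neurons is due to Sussmann [12] for one layer, and to Fefferman [13] and Vlačić and Bölcskei [14] for deep networks. We include a proof from Ax's theorem that also covers SiLU. Our count for affine functions is a relative of the discrete tomography bound of Matoušek, Přívětivý and Škovroň [15], and of the counts for generic directions in [16]. Our gate is a finite difference, like the cube construction recalled in [15] and the product gate of [17]. The dimension count in Lemma 1 is in the spirit of [18]. The main new step carries the lower bound through any number of layers at the optimal cost of one logarithm per layer.

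## 3 Effective Model Capacity under Constant Drift

**Networks:** The activation $\sigma$ is tanh, the logistic sigmoid or SiLU. A network of *size* $S\ge1$ and *depth* $L\ge1$ has at most $S$ neurons in at most $L$ hidden layers. Each neuron applies $\sigma$ to an affine function of the input and of all neurons in earlier layers. The scalar output is an affine function of the input and all neurons.

An architecture may fix some coefficients and tie others, leaving $p$ trainable weights $w$. This includes convolutional and residual connections. We write $f_w$ for the function computed.

**Tasks:** We move each example at its own constant velocity.

**Definition 1 (Drifting stream).** Given $a_i,v_i\in\mathbb R^d$, $y_i,z_i\in\mathbb R$ and distinct times $t_1,t_2,\dots$, task $k$ is

$$T(k)=\{(a_i+t_kv_i,\ y_i+t_kz_i): i=1,\dots,N\}.$$

Input $i$ moves on the line $\Lambda_i=a_i+\mathbb Rv_i$. The stream has *fixed labels* if every $z_i=0$. The stream and its lines are *generic* if the $2Nd$ coordinates of the $a_i$ and $v_i$ are algebraically independent over $\mathbb Q$.

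Positions and velocities drawn from any joint density are generic almost surely. The choice $t_k=k\delta$ gives a constant change between tasks, as small as we wish.

**Capacity:** Fix a nonempty compact weight set $\mathcal W$ and task weights $\gamma_k>0$.

**Definition 2 (CLEMC, after [1]).** Put

$$\epsilon_k=\min_{w\in\mathcal W}\sum_{j=1}^k\frac{\gamma_j}{N}\sum_{(x,y)\in T(j)}(f_w(x)-y)^2,\qquad \mathrm{CLEMC}(K)=\sum_{k=1}^K\max_{j\le k}\epsilon_j .$$

This is $\epsilon_1^{(*)}$ in the notation of [1]. Our datasets are prescribed, so there is no further minimization over data. Larger values mean worse representation.

We say that $f$ *retains* the stream if $f(a_i+tv_i)=y_i+tz_i$ for all $i$ and all real $t$.

**Example 1.** For affine functions $A$ and $B$, the network $\tanh(A+B)-\tanh A-\tanh B$ vanishes on every line on which $A$ or $B$ vanishes. On such a line one neuron is zero and the other two cancel. Replacing $A$ and $B$ by networks of the same kind produces cancellation on more lines. We will bound how much cancellation any network can arrange.

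**Connecting retention and CLEMC:** Retention decides whether capacity diverges.

**Lemma 1.** *Each architecture has an integer $K_0$ such that, for every stream and every $\mathcal W$, one of the following holds.*

1. *Some $w\in\mathcal W$ retains the stream, and $\mathrm{CLEMC}(K)=0$ for all $K$.*
2. *No $w\in\mathcal W$ retains it, and $\mathrm{CLEMC}(K)\ge(K-K_0+1)\,\epsilon_{K_0}>0$ for all $K\ge K_0$.*

*Given the positions, velocities and labels, one may take $K_0=p+1$ for almost every $(t_1,\dots,t_{p+1})$.*

**The proof is in Appendix B.**

## 4 Analysis

We first locate the boundary between the two cases of Lemma 1, and then work through its consequences.

### 4.1 Theoretical Analysis

The central result limits the number of lines along which a network can keep its output fixed.

**Theorem 1.** *Let $\Lambda_1,\dots,\Lambda_N$ be generic lines in $\mathbb R^d$. A non-constant function computed by a network of size $S$ and depth $L$ is constant on fewer than*

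$$2(d+1)(3+\log S)^L$$

*of them. The weights may be arbitrary real numbers chosen with knowledge of the lines.*

**The proof is in Appendices C and D.**

Genericity restricts coincidences among affine functions. It does not directly restrict later layers, whose inputs are features chosen by the designer. The proof therefore tracks a property that survives composition: every set of neurons contains one that can be cancelled on only a few lines.

**(I) When capacity must diverge:** Together with Lemma 1, this gives divergence from conditions on the data and the architecture alone.

**Theorem 2.** *For a generic stream, an architecture of size $S$ and depth $L$, and any $\mathcal W$, we have $\mathrm{CLEMC}(K)=\Omega(K)$ in each of these cases.*

- *(a) The labels are fixed and not all equal, and $N\ge2(d+1)(3+\log S)^L$.*
- *(b) The labels are fixed and not all equal, and $d\le2$.*
- *(c) No $c\in\mathbb R^d$ satisfies $z_i=\langle c,v_i\rangle$ for all $i$.*

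**The proof is in Appendix E.**

Cases (b) and (c) hold at every size and depth, as [1] anticipates. When $N>d$, case (c) covers almost every label drift. If a vector $c$ does exist, subtracting $\langle c,x\rangle$ from the output reduces the problem to fixed labels.

The linear rate cannot be raised in general. With fixed labels, summable $\gamma_k$ and the zero function available, the $\epsilon_k$ are bounded.

**(II) When capacity stays at zero:** It remains to treat fixed labels in dimension at least three. Put $\nu=\lfloor(d-1)/2\rfloor$.

**Theorem 3.** *Let $d\ge3$, let $r\ge2$ be an integer, and let $N\le\nu r^L$. Every generic stream with fixed labels is retained by a network of depth $L$ and size $2Nr^{L-1}2^r$, without skip connections. If $\mathcal W$ contains its weights, then $\mathrm{CLEMC}(K)=0$ for every $K$.*

**The proof is in Appendix F.**

These weights depend on neither the times nor the number of tasks. Hence the gradient assumptions of [1] cannot be removed for all architectures. Let $S_L$ be the least size at which a network of depth $L$ retains a given stream.

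**Corollary 1.** *Consider a generic stream with $d\ge3$, $N>\nu$, and fixed labels that are not all equal. With $r=\lceil(N/\nu)^{1/L}\rceil$,*

$$\Big(\frac{N}{2d+2}\Big)^{1/L}-3\ <\ \log S_L\ \le\ r+(L-1)\log r+\log(2N).$$

*For fixed $d$ and $L$, the ratio of the two bounds tends to at most $10^{1/L}$ as $N\to\infty$. For fixed $d$ and $C\ge4$, the least depth with $S_L\le N^C$ is $(1+o(1))\log N/\log\log N$.*

**The proof is in Appendix F.**

### 4.2 Case Studies

These are calculations rather than experiments. All use generic streams with $d\ge3$ and fixed labels that are not all equal.

**Case Study 1: Depth.** Take $d=3$ and $N=2^{15}$. Any single task can be fitted with $2^{15}$ neurons. Avoiding divergence requires more than $2^{4093}$ neurons with one hidden layer and more than $2^{61}$ with two. With five hidden layers, $2^{36}$ suffice, by taking $r=8$.

**Case Study 2: Growing networks.** The discussion in [1] asks how an architecture should change to control capacity. Widening a single layer keeps the cost at zero through task $K$ with $NK$ neurons [6]. Conversely, by Lemma 1, a given depth-$L$ architecture of size below $S_L$ needs at least $K$ weights to do so, for almost every choice of times. At fixed depth, the number of weights must therefore keep pace with the number of tasks until the size reaches $S_L$. It can then stop growing.

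**Case Study 3: An activation with a flat region.** The function $\theta(s)=\max(s,0)^3$ is twice continuously differentiable, as [1] requires. Project the lines onto the first three coordinates, where they are pairwise skew. Let the affine equations $A_i=B_i=0$ define projected line $i$.

The function $D_i=|A_i|^3+|B_i|^3$ uses four $\theta$-neurons. It vanishes on $\Lambda_i$ and is at least some $\eta>0$ on all other lines. Hence $\sum_i y_i\,\theta(1-D_i/\eta)$ retains the stream with $5N$ neurons in two hidden layers. Twice differentiability alone therefore cannot yield Theorem 1.

## 5 Discussion and Limitations

CLEMC sums running maxima, so any positive cost makes it diverge. Our threshold accordingly concerns exact fitting. We give no numerical lower bound on $\epsilon_{K_0}$, which can be very small, and no bound for approximate fitting or classification accuracy. Theorem 3 provides weights but does not show that gradient descent finds them.

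Genericity matters. If the lines are distinct and share one velocity, projecting along it leaves $N$ stationary points, and $N$ neurons suffice. The lower bound also does not cover attention, multiplicative gates or input-dependent normalization.

## 6 Conclusion

For tanh, sigmoid and SiLU networks, generic label drift on more than $d$ examples forces capacity to diverge at every size. Generic input drift in dimension at least three forces divergence only below a size threshold, which is $2^{\Theta((N/d)^{1/L})}$ at depth $L$. The constant in the exponent and the corresponding threshold for approximate retention remain open.

## References

1. S. Chakraborty, K. Raghavan. On understanding of the dynamics of model capacity in continual learning. arXiv:2508.08052, 2025.
2. A. Hahn, K. Raghavan. The effect of architecture during continual learning. arXiv:2601.19766, 2026.
3. I. Evron, E. Moroshko, R. Ward, N. Srebro, D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? COLT, 2022.
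4. J. Knoblauch, H. Husain, T. Diethe. Optimal continual learning has perfect memory and is NP-hard. ICML, 2020.
5. J. Störk. Interference and retention in continual learning. arXiv:2607.09202, 2026.
6. A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica* 8, 1999.
7. L. Madden. Interpolation with deep neural networks with non-polynomial activations: necessary and sufficient numbers of neurons. arXiv:2405.13738, 2024.
8. V. Ismailov, A. Pinkus. Interpolation on lines by ridge functions. *J. Approx. Theory* 175, 2013.
9. I. Safran. Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.
10. N. Krishnan, E. Mossel. Depth lower bounds for ReLU networks with binary inputs. arXiv:2606.18540, 2026.
11. J. Håstad. Almost optimal lower bounds for small depth circuits. STOC, 1986.
12. H. Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks* 5, 1992.
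13. C. Fefferman. Reconstructing a neural net from its output. *Rev. Mat. Iberoamericana* 10, 1994.
14. V. Vlačić, H. Bölcskei. Affine symmetries and neural network identifiability. *Adv. Math.* 376, 2021.
15. J. Matoušek, A. Přívětivý, P. Škovroň. How many points can be reconstructed from $k$ projections? *SIAM J. Discrete Math.* 22, 2008.
16. N. Alon, M. Bucić, L. Sauermann. Unit and distinct distances in typical norms. *Geom. Funct. Anal.* 35, 2025.
17. H. Lin, M. Tegmark, D. Rolnick. Why does deep and cheap learning work so well? *J. Stat. Phys.* 168, 2017.
18. E. Sontag. Shattering all sets of $k$ points in "general position" requires $(k-1)/2$ parameters. *Neural Computation* 9, 1997.
19. J. Ax. On Schanuel's conjectures. *Ann. of Math.* 93, 1971.
20. A. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9, 1996.
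21. L. van den Dries. *Tame Topology and O-minimal Structures.* Cambridge University Press, 1998.

## A Preliminaries

The proofs use two published results.

**Ax's theorem** [19, Theorem 3]. Let $\phi_1,\dots,\phi_n$, $n\ge1$, be real-analytic functions on $\mathbb R$ such that no nontrivial rational linear combination of them is constant. Then $\mathbb R(\phi_1,\dots,\phi_n,e^{\phi_1},\dots,e^{\phi_n})$ has transcendence degree at least $n+1$ over $\mathbb R$.

**Uniform finiteness** [20; 21, Chapter 3]. Let $\phi(\omega,t)$, with $\omega\in\mathbb R^n$ and $t\in\mathbb R$, be built from polynomials, exponentials and quotients with nonvanishing denominators. The number of connected components of $\{t:\phi(\omega,t)=0\}$ is bounded independently of $\omega$.

**Normal form.** The sigmoid equals $\frac12+\frac12\tanh\frac s2$, and SiLU equals $\frac s2+\frac s2\tanh\frac s2$. Since skip connections are allowed, every network can be rewritten with the same size and depth using

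$$\psi(s)=\tanh s\qquad\text{or}\qquad\psi(s)=s\tanh s .$$

In either case $\psi$ is odd or even. Write

$$g_j=A_j+\langle u_j,h\rangle,\qquad h_j=\psi(g_j),\qquad f=A+\langle u,h\rangle .$$

Here $A_j$ and $A$ are affine functions of the input, $h$ is the vector of neurons, and $u_j$ is supported on layers before that of neuron $j$. Square brackets will denote coordinates. We may assume:

- **(R1)** No neuron has both $u_j=0$ and $A_j$ constant.
- **(R2)** $(A_j,u_j)\ne\pm(A_{j'},u_{j'})$ whenever $j\ne j'$.

Indeed, a neuron violating (R1) can be absorbed into the biases. For a pair violating (R2), keep one in the earliest layer and transfer the other's outgoing weights to it, with the appropriate sign. Each operation removes a neuron, so the process ends.

## B Retention and Divergence

**Proof of Lemma 1.** A retaining $w\in\mathcal W$ makes every $\epsilon_k$ zero. Suppose there is none. For each $w\in\mathcal W$, some residual

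$$\phi_i(w,t)=f_w(a_i+tv_i)-y_i-tz_i$$

is a nonzero analytic function of $t$, so its zeros are isolated. By uniform finiteness, it has fewer than $K_0$ zeros, where $K_0$ depends only on the architecture. Thus every $w\in\mathcal W$ has positive cost on the first $K_0$ tasks. Compactness gives $\epsilon_{K_0}>0$, and the bound on CLEMC follows from its definition.

For the last assertion, suppose a nonzero residual $\phi_i(w,\cdot)$ vanishes at $t_1,\dots,t_{p+1}$. Then there are integers $n_k\ge0$ with

$$\partial_t^{n_k}\phi_i(w,t_k)=0\ne\partial_t^{n_k+1}\phi_i(w,t_k),\qquad k=1,\dots,p+1.$$

For fixed $i$ and $(n_k)$, the implicit function theorem shows that the solutions $(w,t_1,\dots,t_{p+1})$ form a smooth manifold of dimension $p$. Its projection onto the $p+1$ times has measure zero. There are countably many choices of $i$ and $(n_k)$. Outside the union of these null sets, the previous argument works with $K_0=p+1$. ∎

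## C Cancellation on One Line

**Lemma 2.** *Let $g_1,\dots,g_q$ be non-constant functions of $t\in\mathbb R$, no two equal up to sign, with $g_j\in\operatorname{span}\{1,t,\psi(g_1),\dots,\psi(g_{j-1})\}$. Then $1,t,\psi(g_1),\dots,\psi(g_q)$ are linearly independent.*

**Proof.** *Step 1: one layer, following [12].* Consider a nonempty sum $\sum_jc_j\tanh(\alpha_js+\beta_j)$ with all $c_j,\alpha_j\ne0$ and with the real pairs $(\alpha_j,\beta_j)$ distinct up to sign. We claim that it is not constant.

Change signs so that all $\alpha_j>0$, and choose $j$ with $\alpha_j$ largest. Its term has a complex pole at $(-\beta_j+\mathrm i\pi/2)/\alpha_j$. Terms with smaller slope have no pole this close to the real axis. Other terms with the same slope have poles with a different real part. So the sum has a pole, proving the claim.

*Step 2: the top level.* Let $V_{-1}$ be the constants, let $V_0=\operatorname{span}\{1,t\}$, and for $l\ge1$ let

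$$V_l=V_{l-1}+\operatorname{span}\{\psi(g_j):g_j\in V_{l-1}\}.$$

The *level* of $j$ is the least $l\ge1$ with $g_j\in V_{l-1}$. It exists by induction on $j$, and an index of level $l$ has $g_j\notin V_{l-2}$. A nontrivial linear relation with highest level $l$ would give

$$\sum_{j\in J}c_j\psi(g_j)\in V_{l-1},\tag{1}$$

where $J$ is a nonempty set of indices of level $l$ and all $c_j\ne0$.

*Step 3: independent variables.* From the $g_j$ of level below $l$, choose a list $\phi$ that is a basis of their rational span modulo constants. Extend it by a list $\chi$, chosen from $\{g_j:j\in J\}$, to a basis that also spans these functions. After dividing both lists by a common positive integer, every function under consideration has the form

$$g_j=\beta_j+\langle n_j,\phi\rangle+\langle m_j,\chi\rangle$$

with $\beta_j\in\mathbb R$ and integer vectors $n_j,m_j$. Below level $l$ we have $m_j=0$. For $j\in J$ we have $m_j\ne0$, since the entries of $\phi$ lie in $V_{l-2}$.

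Put $Y=e^\phi$ and $Z=e^\chi$, entrywise. As $\tanh g_j$ is rational in $e^{2g_j}$, induction on the level gives $V_{l-1}\subset\mathbb R(t,Y)$. In particular, this field contains the entries of $\phi$ and $\chi$. By Ax's theorem, the transcendence degree of $\mathbb R(t,Y,Z)$ is at least the number of its listed generators. Hence $t$ and the entries of $Y$ and $Z$ are algebraically independent.

*Step 4: specialization.* Relation (1) is therefore an identity in independent variables:

$$\sum_{j\in J}R_j(t,Y)\,\frac{e^{2\beta_j}Y^{2n_j}Z^{2m_j}-1}{e^{2\beta_j}Y^{2n_j}Z^{2m_j}+1}=R(t,Y).$$

Here $R$ is rational, and $R_j$ is the nonzero rational function representing $c_j$ or $c_jg_j$.

Substitute $t=\tau$, $Y=e^\xi$ and $Z=e^{s\mu}$. For almost every real $(\tau,\xi,\mu)$, the value of $R$ is finite, the values of the $R_j$ are finite and nonzero, and all $\langle m_j,\mu\rangle\ne0$. For almost every choice, the pairs

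$$\big(\langle m_j,\mu\rangle,\ \beta_j+\langle n_j,\xi\rangle\big)$$

are also distinct up to sign, because the triples $(\beta_j,n_j,m_j)$ are. The resulting identity in $s$ contradicts Step 1. ∎

**Lemma 3.** *Suppose that a combination $\langle u,h\rangle$ of the neurons of a $\psi$-network is affine on a line $\Lambda$. Then it is constant on $\Lambda$. Moreover, if $u[j]\ne0$, then on $\Lambda$ either $g_j$ is constant, or $g_j=\pm g_{j'}$ for some $j'\ne j$ with $u[j']\ne0$.*

**Proof.** Restrict the $g_j$ to $\Lambda$ and order them by layer. Discard the constant ones. Group the rest by equality up to sign, and keep the first in each group. Every discarded neuron is constant or equals an earlier kept neuron up to sign. So Lemma 2 applies to the kept functions.

On $\Lambda$, the function $\langle u,h\rangle$ is a constant plus a combination of the kept neurons. By Lemma 2, every coefficient in that combination is zero. Each coefficient is a signed sum of the $u[j]$ in one group. Thus no group has exactly one nonzero $u[j]$. ∎

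## D Lower Bound on Network Size

We first treat affine functions. A member of a set $P$ *collides* on $\Lambda_i$ if it agrees there with another member of $P$.

**Lemma 4.** *For generic lines, every nonempty finite set $P$ of affine functions has a member that collides on at most $2(d+1)\log|P|$ lines.*

**Proof.** Write $A(x)=A[0]+\sum_{s=1}^dA[s]x_s$. Let $a_{is},v_{is}$ be the coordinates of $a_i,v_i$, and put $a_{i0}=1$, $v_{i0}=0$. Then $A$ and $B$ agree on $\Lambda_i$ exactly when $\Delta=A-B$ satisfies

$$\sum_{s=0}^da_{is}\Delta[s]=0,\qquad\sum_{s=0}^dv_{is}\Delta[s]=0.\tag{2}$$

*Step 1: polynomial coefficients.* By genericity, $\mathcal R=\mathbb Q[a_{is},v_{is}:i\le N,\ 1\le s\le d]$ is a polynomial ring. Let $F$ be its fraction field. The coefficients of the members of $P$ span a finite-dimensional $F$-vector space. Since $F$ is infinite, some $F$-linear functional on this space is injective on the finite set of coefficients.

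Apply this functional to every coefficient and clear a common denominator. This preserves $|P|$ and every relation (2). We may therefore assume that all coefficients lie in $\mathcal R$.

Give both $a_{is}$ and $v_{is}$ the degree $e_{is}$, where the $e_{is}$ with $s\ge1$ are the standard basis of $\mathbb Z^{Nd}$. Put $e_{i0}=0$ and order degrees lexicographically. Let $\deg$ be the largest degree of a monomial, with $\deg0=-\infty$.

*Step 2: three leading terms.* Suppose that $A\ne B$ agree on $\Lambda_i$. Let $M=\max_s(\deg\Delta[s]+e_{is})$, and let $I$ be the set of maximizing indices. Taking the parts of degree $M$ in (2) gives

$$\sum_{s\in I}\overline{\Delta[s]}\,(a_{is},v_{is})=(0,0),$$

where $\overline{\Delta[s]}\ne0$ is the top-degree part of $\Delta[s]$. The vectors $(a_{is},v_{is})$ are nonzero and pairwise linearly independent over $F$. Hence $|I|\ge3$.

*Step 3: critical degrees.* Call $\rho\in\mathbb Z^{Nd}$ *critical for $(A,s)$* if

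$$\#\{A'\in P:\deg(A[s]-A'[s])\le\rho\}\ \ge\ 2\,\#\{A'\in P:\deg(A[s]-A'[s])<\rho\}.$$

These sets contain $A$, are nested, and at least double at each critical degree. So each pair $(A,s)$ has at most $\log|P|$ critical degrees.

Now let $\rho=\deg(A[s]-B[s])\ne-\infty$. The degree of a sum is at most the larger of the two degrees. Consequently, the set on the left is the same for $A$ and $B$, and their sets on the right are disjoint subsets of it. So $\rho$ is critical for $(A,s)$ or for $(B,s)$.

*Step 4: counting.* Let $U_A$ be the rational span of all critical degrees of $A$, over all $s$. Its dimension is at most $(d+1)\log|P|$. Call line $i$ *visible at $A$* if $U_A$ contains a nonzero vector of $\operatorname{span}\{e_{i1},\dots,e_{id}\}$. Such vectors for different lines are independent. Hence at most $(d+1)\log|P|$ lines are visible at $A$.

Suppose again that $A\ne B$ agree on $\Lambda_i$. Since $|I|\ge3$, two distinct indices $s,s'\in I$ give degrees $M-e_{is}$ and $M-e_{is'}$ that are critical for the same one of $A,B$. Their difference is $e_{is'}-e_{is}\ne0$. So line $i$ is visible at $A$ or at $B$.

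Thus, in any class of at least two members that agree on $\Lambda_i$, the line is visible at all but at most one member, and hence at half or more. Summing over lines, the number of pairs $(A,i)$ such that $A$ collides on $\Lambda_i$ is at most $2|P|(d+1)\log|P|$. Averaging over $A$ finishes the proof. ∎

We now pass through the layers. Fix generic lines and a network of size $S$ in normal form. Define the linear spaces

$$C_i=\{u:\langle u,h\rangle\text{ is affine on }\Lambda_i\}.$$

For a set $J$ of neurons, say that line $i$ *cancels $j$ in $J$* if some $u\in C_i$ supported on $J$ has $u[j]\ne0$. Put

$$D=2(d+1),\qquad\lambda=\log(2S),\qquad\kappa_0=0,\qquad\kappa_l=(\kappa_{l-1}+D)\lambda+d.$$

**Lemma 5.** *Every nonempty set $J$ of neurons from the first $l$ layers has a member that is cancelled in $J$ by at most $\kappa_l$ lines.*

**Proof.** We use induction on $l$. The case $l=0$ is vacuous. For $l\ge1$, let

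$$E=\{\pm(A_j,u_j):j\in J\}.$$

By (R1) and (R2), these are $2|J|\le2S$ distinct pairs. We select one of them while marking at most $\kappa_l$ lines.

*Selecting the second component.* Let $Q_0$ be the set of second components of $E$. It is closed under negation, and its vectors are supported on the first $l-1$ layers. While $|Q_n|\ge2$, do the following.

1. Let $J_n$ be the set of coordinates on which the vectors of $Q_n$ do not all agree.
2. By induction, choose $j_n\in J_n$ that is cancelled in $J_n$ by at most $\kappa_{l-1}$ lines. Mark those lines.
3. Partition $Q_n$ by the value of coordinate $j_n$, and let $Q_{n+1}$ be a smallest part.

Each round at least halves the set. After at most $\lambda$ rounds, a single vector $u^*$ remains. Any other $u'\in Q_0$ was dropped in some round $n$. Then $u^*-u'$ is supported on $J_n$ and is nonzero at $j_n$. Therefore

$$u^*-u'\notin C_i\quad\text{for every unmarked line }i\text{ and every }u'\in Q_0\setminus\{u^*\}.\tag{3}$$

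*Selecting the first component.* Apply Lemma 4 to $P=\{A:(A,u^*)\in E\}$. It gives $A^*\in P$ that collides on at most $D\lambda$ lines. Mark them.

If $u^*=0$, then $A^*$ is non-constant by (R1). In that case, also mark the lines on which $A^*$ is constant. There are fewer than $d$ of these, because any $d$ velocities are linearly independent. In total, at most $\kappa_l$ lines are marked.

*The selected neuron.* Let $j\in J$ satisfy $(A^*,u^*)=\pm(A_j,u_j)$, and put $g^*=A^*+\langle u^*,h\rangle=\pm g_j$. Suppose that an unmarked line $i$ cancels $j$ in $J$. Lemma 3 leaves two cases.

- The function $g^*$ is constant on $\Lambda_i$. Then $u^*\in C_i$, so $u^*-(-u^*)\in C_i$. By (3), $u^*=0$. Hence $A^*$ is constant on $\Lambda_i$, and the line was marked.
- On $\Lambda_i$ we have $g^*=A'+\langle u',h\rangle$ for another pair $(A',u')\in E$. Then $u^*-u'\in C_i$, and (3) gives $u'=u^*$. Hence $A'\in P$ differs from $A^*$ and agrees with it on $\Lambda_i$. Again the line was marked.

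Both cases are contradictions, so only marked lines cancel $j$ in $J$. ∎

**Proof of Theorem 1.** Write $f=A+\langle u,h\rangle$ in normal form. If $u=0$, then $f$ is a non-constant affine function, and is constant on fewer than $d\le\kappa_L$ lines.

Otherwise, let $J$ be the support of $u$. If $f$ is constant on $\Lambda_i$, then $u\in C_i$, so line $i$ cancels every member of $J$. By Lemma 5 there are at most $\kappa_L$ such lines.

Finally, $\kappa_l+D\le(\kappa_{l-1}+D)(\lambda+2)$. Hence

$$\kappa_L<D(\lambda+2)^L=2(d+1)(3+\log S)^L.\qquad∎$$

## E Divergence with Respect to Drift

**Proof of Theorem 2.** By Lemma 1, it suffices to rule out a retaining network.

In case (a), such a network would be non-constant, yet constant on all $N$ lines. This contradicts Theorem 1.

In case (b), any two of the lines meet, so they cannot carry different constant values.

In case (c), write a retaining network as $A+\langle u,h\rangle$. The second term is affine on each line, and hence constant there by Lemma 3. Comparing slopes gives $z_i=\langle\nabla A,v_i\rangle$ for every $i$, contrary to the hypothesis. ∎

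## F Networks That Never Diverge

**Proof of Theorem 3.** *The gate.* Since $\sigma$ is smooth and not a polynomial, there is $b$ with $\sigma^{(r)}(b)\ne0$. For sufficiently small $\eta>0$,

$$c=\sum_{n=0}^r(-1)^{r-n}\binom rn\sigma(b+n\eta)=\eta^r\sigma^{(r)}(b)+o(\eta^r)\ne0.$$

Define a gate with $2^r$ neurons by

$$G(s_1,\dots,s_r)=\frac1c\sum_{I\subseteq\{1,\dots,r\}}(-1)^{r-|I|}\,\sigma\Big(b+\eta\sum_{j\in I}s_j\Big).$$

Then $G(1,\dots,1)=1$. If some $s_j=0$, the terms for $I$ and $I\cup\{j\}$ cancel in pairs, so $G=0$.

*The leaves.* Fix $i$ and split the other lines into $r^L$ groups of at most $\nu$ lines, allowing empty groups. For each group, choose an affine function equal to $1$ on $\Lambda_i$ and to $0$ on the lines of the group.

Such a function exists. The requirements prescribe a linear functional on at most $2\nu+2\le d+1$ vectors of the forms $(1,a_j)$ and $(0,v_j)$. These vectors are linearly independent by genericity.

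*The tree.* Place these affine functions at the leaves of a complete $r$-ary tree of height $L$, with $G$ at each internal node. The root computes a function $f_i$. On $\Lambda_i$, all leaves equal $1$, so $f_i=1$. On any other line one leaf vanishes, and so do all its ancestors.

Therefore $\sum_iy_if_i$ retains the stream. The gates at height $l$ form hidden layer $l$, and the number of neurons is

$$N2^r(1+r+\dots+r^{L-1})\le2Nr^{L-1}2^r.\qquad∎$$

For fixed $d,L$ and large $S$, take $r=\lfloor\log(S/d)-2L\log\log S\rfloor$ and $N=\nu r^L$. The size is at most $d\,r^{2L}2^r\le S$, which gives the count stated in the introduction.

**Proof of Corollary 1.** The lower bound rearranges Theorem 1, and the upper bound is Theorem 3. For fixed $d$ and $L$, their ratio tends to $((2d+2)/\nu)^{1/L}$. We have $(2d+2)/\nu\le10$ for all $d\ge3$.

If $S_L\le N^C$, Theorem 1 gives $N<2(d+1)(3+C\log N)^L$. Hence $L\ge(1-o(1))\log N/\log\log N$.

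Conversely, take $r=\lceil\log N\rceil$ and $L=\lceil\log N/\log r\rceil$. Then $r^{L-1}<N\le r^L$ and $2^r<2N$. For $N\ge4$, Theorem 3 gives $S_L\le4N^3\le N^C$. ∎
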